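# SURROGATE CONSTRAINT METHODS WITH STEP BOUNDS THAT DEPEND ONLY ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A step of the surrogate constraint method for $Ax\le b$ moves toward the hyperplane of a convex combination of violated constraints. The step bounds known for general systems are exponential in the input length. We show that if the weights, and a relaxation parameter in $(0,1]$, are chosen at each step, then a bound in the number $n$ of variables alone is possible. For every consistent system and every starting point, at most $n$ steps lead exactly to the nearest feasible point, and $n$ is best possible. An online rule, which knows only the constraints violated by its iterates so far, reaches a feasible point in at most $47n^3$ steps. It rests on a second result: repeated projection onto all constraints violated so far ends after $\Theta(n^2)$ projections in the worst case, however many constraints there are. In contrast, exponentially many steps can be needed, for all weights, if the relaxation parameters stay in $[1,2]$ or if every surrogate combines fewer than $n$ constraints. Our bounds count steps. The weights come from convex quadratic programs, and no faster algorithm for linear programming is claimed.

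**Key words:** Linear inequalities, Surrogate constraint, Relaxation method, Finite termination, Constraint generation.

## 1. INTRODUCTION

Consider the system

$$Ax\le b, \tag{1.1}$$

with $m$ constraints in $n$ variables. The relaxation method of Agmon [1] and of Motzkin and Schoenberg [13] projects onto one violated constraint at a time. Goffin [8] and Telgen [15] showed that it can need exponentially many steps.

The surrogate constraint method of Yang [17] and Yang and Murty [18] projects instead onto a convex combination of violated constraints. The idea has an antecedent in Merzlyakov [12] and was developed further by Kiwiel [10]. Yang bounds the number of steps by a quantity of order $2^{4L}$, where $L$ is the input length. He observes that the speed depends on the weights, and compares several choices. This raises a question that his analysis does not answer: *can any choice of weights make the method polynomial?*

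There are two lines of later work. The first keeps the Euclidean geometry and proves convergence rates or finite termination, with bounds that depend on the conditioning of the system; see, for example, [6, 10, 11]. Even the best first-order bounds, such as [9], are polynomial in the reciprocal of the accuracy rather than in its logarithm. The second line obtains polynomial algorithms by repeatedly rescaling the space, as in Betke [2], Dunagan and Vempala [7], Chubanov [3], and Végh and Zambelli [16]. We know of no earlier polynomial bound for surrogate steps in the original metric.

We answer the question with bounds that involve neither $L$ nor $m$. For consistent systems, and relaxation parameters in $(0,1]$ that may change from step to step, we prove the following.

1. At most $n$ steps lead from any point to the nearest feasible point (Theorem 3.1). Some systems need $n$ steps (Theorem 6.1).
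2. A rule that learns a constraint only when an iterate violates it reaches a feasible point in at most $47n^3$ steps (Theorem 4.4).

We also show which features of the method are needed. For some systems, every choice of weights takes exponentially many steps if under-relaxation is forbidden. The same is true of Yang's sequential and parallel block versions (Theorem 6.2).

The first rule uses the solution to construct its weights. It is a statement about the shortest possible run, like a diameter bound for the simplex method. The second rule does not know the solution, but it solves quadratic programs in the constraints it has seen.

The second rule follows the points obtained by projecting the current point onto all constraints violated so far. For half-spaces, this is Pang's mass projection algorithm [14, Algorithm 5.1] with unlimited memory. Pang proves local superlinear and finite convergence under regularity conditions. If a *fixed* point is projected each time, an argument of Clarkson [4] shows that $n$ projections suffice. A surrogate step cannot take back a multiplier, so here the projected point has to move. We show that the worst-case number of projections is then $\Theta(n^2)$ (Theorems 4.3 and 7.1).

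PART I contains the algorithms. Section 2 fixes the notation, Sections 3 and 4 treat the two rules, and Section 5 gives extensions. PART II contains the lower bounds. One geometric lemma is proved in the Appendix.

# PART I
# TWO RULES FOR THE WEIGHTS

## 2. SURROGATE STEPS

**Notations**

- $A_i$ is the $i$-th row of $A$. Rows need not be normalized.
- $r(x)=Ax-b$, and $I(x)=\{i: r_i(x)>0\}$ is the set of violated constraints.
- $K(M)=\{x: r_i(x)\le 0 \text{ for } i\in M\}$, and $K$ is the solution set of (1.1).
- $P_C$ is the Euclidean projection onto a nonempty closed convex set $C$.

**DEFINITION 2.1.** Let $\pi\ge0$ be a row vector supported in $I(x)$, with $\sum_i\pi_i=1$ and $\pi A\ne0$. The *surrogate step* from $x$ with weights $\pi$ and relaxation parameter $\lambda>0$ is

$$x^+=x-\lambda\,\frac{\pi r(x)}{\|\pi A\|^2}\,(\pi A)^T. \tag{2.1}$$

This is the step of Algorithm 1 in [17]. Yang keeps $\lambda$ fixed, gives every violated row a positive weight, and ignores violations up to $2^{-L}$. We impose none of these conventions, and return to each in Section 5.

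For $\lambda\le2$, a surrogate step does not increase the distance to any point of $K$. Indeed, it is a relaxed projection onto a half-space containing $K$.

**LEMMA 2.2.** *Let $u\ge0$ be supported in $I(x)$, with $A^Tu\ne0$. Then $x^+=x-A^Tu$ is a surrogate step with parameter*

$$\lambda=\|A^Tu\|^2/u^Tr(x).$$

*Moreover, $\lambda\le1$ if and only if $u^Tr(x^+)\ge0$.*

PROOF: Take $\pi=u^T/\sum_i u_i$ in (2.1). The last claim follows from $u^Tr(x^+)=(1-\lambda)\,u^Tr(x)$. Q.E.D.

## 3. THE FIRST ALGORITHM (Peeling Rule)

The multipliers of the projection onto $K$ describe a direct move to the solution. That move is usually not a surrogate step, because some of its rows are not yet violated. We split the multipliers into pieces with nested supports, by the subtraction familiar from the proof of Carathéodory's theorem. The pieces are then used in the reverse of the order in which they were found.

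### 3.1. Algorithm 1

Assume $K\ne\emptyset$ and $x^0\notin K$.

**Initialize:** Let $x^*=P_K(x^0)$. Write $x^0-x^*=A^Ty$, where $y\ge0$ is supported on linearly independent rows that are tight at $x^*$. Set $w=y$ and $j=1$.

**Step 1:** Let $S_j$ be the support of $w$. Let $c\ge0$, supported in $S_j$ and with sum 1, be such that $A^Tc$ is the point of least norm in $\operatorname{conv}\{A_i^T:i\in S_j\}$.

**Step 2:** Set $u^j=tc$, where $t=\min\{w_i/c_i:c_i>0\}$, and replace $w$ by $w-u^j$. If $w\neq0$, increase $j$ by one and go to Step 1. Otherwise set $s=j$.

**Step 3:** Starting from $x^0$, subtract $A^Tu^s,\ A^Tu^{s-1},\dots,A^Tu^1$, in this order.

The vector $y$ exists by the optimality conditions for the projection and Carathéodory's theorem for cones.

### 3.2. Convergence Results

**THEOREM 3.1.** *Let $K\ne\emptyset$ and $x^0\notin K$. Algorithm 1 moves from $x^0$ to $P_K(x^0)$ by at most $\operatorname{rank}A\le n$ surrogate steps. Each step has $\lambda\in(0,1]$ and combines at most $n$ rows.*

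PROOF: Step 2 keeps $w\ge0$ and removes at least one index from its support. Hence

$$S_1\supsetneq S_2\supsetneq\dots\supsetneq S_s,\qquad s\le|S_1|\le\operatorname{rank}A,\qquad y=u^1+\dots+u^s.$$

The rows in $S_j$ are independent, so $A^Tc\ne0$ in Step 1. Optimality of the least-norm point gives $A_iA^Tc\ge\|A^Tc\|^2$ for all $i\in S_j$. Therefore

$$A_iA^Tu^j>0\qquad\text{for all } i\in S_j. \tag{3.1}$$

Put $p^j=x^*+A^T(u^1+\dots+u^j)$. Then $p^s=x^0$ and $p^0=x^*$, and Step 3 moves from $p^j$ to $p^{j-1}=p^j-A^Tu^j$.

Let $i\in S_j$. Then $r_i(x^*)=0$, and $i\in S_l$ for every $l\le j$. By (3.1),

$$r_i(p^j)=\sum_{l\le j}A_iA^Tu^l>0,\qquad r_i(p^{j-1})=\sum_{l<j}A_iA^Tu^l\ge0.$$

Thus $u^j$ is supported in $I(p^j)$, and $(u^j)^Tr(p^{j-1})\ge0$. Lemma 2.2 completes the proof. Q.E.D.

**Remark 3.2. (Geometric interpretation.)** Once a row has been used, it stays violated until the last step. The early steps stop short of their surrogate hyperplanes, so that more and more of the rows in $S_1$ are violated together. The last step makes all of them tight at once.

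## 4. THE SECOND ALGORITHM (Online Rule)

Call a rule *online* if its step from $x^k$ depends only on $x^0$ and on the rows $(A_i,b_i)$ violated by at least one of $x^0,\dots,x^k$.

### 4.1. Algorithm 2

**Initialize:** Set $z^0=x^0$, $M_{-1}=\emptyset$ and $k=0$.

**Step 1:** If $I(z^k)=\emptyset$, stop with $z^k\in K$. Otherwise set $M_k=M_{k-1}\cup I(z^k)$.

**Step 2:** If $K(M_k)=\emptyset$, stop and report that (1.1) is inconsistent.

**Step 3:** Apply Algorithm 1 to the subsystem $M_k$, starting from $z^k$. This leads to

$$z^{k+1}=P_{K(M_k)}(z^k).$$

Increase $k$ by one and go to Step 1.

One execution of Step 3 is a *round*. The rule is online. By Theorem 3.1, each round consists of at most $n$ surrogate steps with $\lambda\in(0,1]$. Each round uses a larger set $M_k$ than the one before, so the algorithm stops.

### 4.2. Convergence Results

We use Helly's theorem: if finitely many convex sets in $\mathbb R^n$ have empty intersection, then so do some $n+1$ or fewer of them.

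**LEMMA 4.1.** *The points $z^k$ have the following properties.*

*(a) Each row is violated by at most one of them.*

*(b) If $k<l$, and $z$ is a point of $K$ or one of $z^l,z^{l+1},\dots$, then $\|z-z^l\|\le\|z-z^k\|$.*

*(c) If $K\ne\emptyset$, a convex set $H$ disjoint from $K$ contains at most $n$ of them.*

PROOF: (a) A row violated by $z^k$ belongs to $M_l$ for all $l\ge k$. All later points therefore satisfy it.

(b) The point $z$ belongs to $K(M_j)$ for every $j<l$. Projection onto such a set does not increase the distance to $z$.

(c) Apply Helly's theorem to $H$ and the $m$ half-spaces. Since $K\ne\emptyset$, the resulting subfamily includes $H$. So there are at most $n$ rows such that every point of $H$ violates one of them. Now use (a). Q.E.D.

The counting in (c) is the idea behind Clarkson's argument [4]. Property (b) says that the sequence is self-contracted in the sense of [5]. A self-contracted sequence can be arbitrarily long. We shall use (c) to extract a subsequence that also contracts toward its *earlier* points. Such sequences are short.

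**LEMMA 4.2.** *Let $y_0,\dots,y_J$ be distinct points of $\mathbb R^n$ such that*

$$\|y_i-y_{j+1}\|\le\|y_i-y_j\|\qquad(0\le i\le J,\ \ 0\le j<J,\ \ i\ne j). \tag{4.1}$$

*Then $J\le47n$.*

The proof is in the Appendix.

**THEOREM 4.3.** *If $K\ne\emptyset$, Algorithm 2 reaches $K$ in at most $47n^2$ rounds. If $K=\emptyset$, it reports inconsistency after at most $n$ rounds.*

PROOF: Suppose $K=\emptyset$. By Helly's theorem, some $n+1$ or fewer rows are inconsistent, and every $z^k$ violates one of them. By Lemma 4.1(a), at most $n+1$ points $z^k$ are generated.

Now suppose $K\ne\emptyset$, and let $z^N\in K$ be the last point. The points $z^0,\dots,z^N$ are distinct, because each of them except the last violates a row that all later ones satisfy.

Select indices $k_0>k_1>\cdots$ backward, starting with $k_0=N$. Given $k_0,\dots,k_t$, define the open half-spaces

$$H_s=\{z:\|z-z^{k_s}\|<\|z-z^{k_{s-1}}\|\},\qquad s=1,\dots,t.$$

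Let $k_{t+1}$ be the largest index $k<k_t$ with $z^k\notin H_1\cup\dots\cup H_t$. If there is none, stop and put $J=t$.

Each selected point $z^{k_s}$ with $s\ge1$ lies in $H_s$. Each point that was not selected lies in some $H_s$ by construction. Thus $H_1,\dots,H_J$ cover $z^0,\dots,z^{N-1}$. Each $H_s$ is disjoint from $K$ by Lemma 4.1(b). Lemma 4.1(c) then gives

$$N\le nJ.$$

List the selected points in their original order, $y_j=z^{k_{J-j}}$. For $i>j$, inequality (4.1) is Lemma 4.1(b). For $i<j$, it says that $y_i\notin H_{J-j}$, which holds by the selection rule. Lemma 4.2 gives $J\le47n$. Q.E.D.

Multiplying the number of rounds by $n$ gives the main result on online rules.

**THEOREM 4.4.** *Algorithm 2 is an online rule whose steps all have $\lambda\in(0,1]$. For any real system (1.1) and any starting point, it reaches a feasible point in at most $47n^3$ surrogate steps, or finds an inconsistent subsystem within $n^2$ steps.*

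**Remark 4.5.** The proof of Theorem 4.3 does not use linearity of the constraints. The same bounds on the points $z^k=P_{K(M_{k-1})}(z^{k-1})$ hold when the half-spaces are replaced by any finite family of closed convex sets in $\mathbb R^n$.

## 5. EXTENSIONS

Yang treats inconsistent systems by a separate, Newton-type method. With suitable weights, surrogate steps also reach a least squares solution, that is, a minimizer of $\|(Ax-b)_+\|$.

**COROLLARY 5.1.** *Let $h\ge0$ be such that $K_h=\{x:Ax\le b+h\}$ is nonempty. From any point, the nearest point of $K_h$ can be reached by at most $n$ surrogate steps for (1.1). These steps have $\lambda\in(0,1]$ and use only rows with $r_i>h_i$. In particular, $n$ steps suffice to reach the nearest least squares solution of any system, consistent or not.*

PROOF: Apply Theorem 3.1 to $Ax\le b+h$. The residuals of (1.1) are at least those of the shifted system, so the conditions of Lemma 2.2 hold for (1.1) as well.

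For the last claim, let $h$ be the point of least norm in the polyhedron $\{h\ge0:K_h\ne\emptyset\}$. Then $K_h$ is the set of least squares solutions. Q.E.D.

For a consistent system, the choice $h_i=2^{-L}$ accommodates Yang's tolerance. A fixed relaxation parameter can be accommodated by adding one variable.

**PROPOSITION 5.2.** *Fix $\lambda\in[1,2)$. Append to (1.1) a variable $\xi$ and the two rows $\xi\le0$ and $-\xi\le0$. Every sequence of surrogate steps for (1.1) from $x^0$, with parameters in $(0,1]$, is the $x$-part of a sequence of surrogate steps for the enlarged system from $(x^0,1)$, all with parameter $\lambda$.*

PROOF: Suppose the current point is $(x,\xi)$ with $\xi\ne0$, and the given step is $x-A^Tu$. By Lemma 2.2,

$$\Delta=\lambda u^Tr(x)-\|A^Tu\|^2\ge0.$$

If $\Delta=0$, use $u$ alone. Otherwise give the violated new row the multiplier $\alpha>\lambda|\xi|$ that solves $\alpha^2-\lambda|\xi|\alpha=\Delta$. The parameter of the enlarged step is

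$$\frac{\|A^Tu\|^2+\alpha^2}{u^Tr(x)+\alpha|\xi|}=\lambda.$$

Since $\alpha>|\xi|$, the new value of $\xi$ is again nonzero. Q.E.D.

Thus, on the enlarged system, pure orthogonal projections ($\lambda=1$) produce a solution $x$ of a consistent system (1.1) within the bounds of Theorems 3.1 and 4.4.

**Remark 5.3.** In Theorem 3.1, every violated row can be given a positive weight, at the cost of an arbitrarily small change in the final point. This is because strict violation is an open condition, and (2.1) is continuous in $(x,\pi)$ wherever $\pi A\neq0$.

# PART II
# LOWER BOUNDS

## 6. BOUNDS THAT HOLD FOR ALL WEIGHTS

**THEOREM 6.1.** *Consider the consistent system*

$$-x_1\le-1,\qquad x_{i-1}-x_i\le0\quad(i=2,\dots,n).$$

*Every sequence of surrogate steps from $0$ to a feasible point has at least $n$ steps, whatever its weights and parameters.*

PROOF: If $x_i=0$ for all $i>k$, only rows $1,\dots,k+1$ can be violated. These rows involve only $x_1,\dots,x_{k+1}$. By induction, $x_n=0$ after fewer than $n$ steps. Feasibility requires $x_n\ge1$. Q.E.D.

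Yang's sequential method divides the rows into blocks and takes each surrogate from one block. His parallel method takes a convex combination of steps (2.1), one from each block.

For integers $n\ge2$ and $D\ge1$, consider the following system in $(z,t)\in\mathbb R^{n-1}\times\mathbb R$:

$$Dz_i-t\le-\beta_i\quad(i<n),\qquad -D\sum_{i<n}z_i-t\le-\beta_n. \tag{6.1}$$

Here $\beta_1=2$, $\beta_n=0$, and all other $\beta_i$ equal 1. The input length is $O(n^2+n\log D)$.

**THEOREM 6.2.** *System (6.1) is consistent. Starting from $0$, with relaxation parameters in $(0,2]$ and arbitrary weights, at least $D/(12(n-1))$ iterations are needed to bring all residuals down to $1/2$ in each of the following cases.*

*(a) Every surrogate combines fewer than $n$ rows.*

*(b) The sequential or the parallel method is used, with at least two nonempty blocks.*

*(c) $n=2$, and every relaxation parameter lies in $[1,2]$.*

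PROOF: The point $x^*=(-e_1/D,\,1)$ is feasible, and $\|x^*\|\le\sqrt2$. All iterates remain within distance $\sqrt2$ of $x^*$; for the parallel method this follows by convexity. So the orthogonal projection onto any surrogate hyperplane moves an iterate by at most $\sqrt2$.

Write this displacement as $-A^Tu$. Its $z_i$-component is $-D(u_i-u_n)$, and its $t$-component is $\sum_iu_i$. Hence $|u_i-u_n|\le\sqrt2/D$ for all $i$. If some entry of $u$ is zero, then every entry is at most $2\sqrt2/D$, and

$$\sum_iu_i\le2\sqrt2\,(n-1)/D.$$

In cases (a) and (b), every surrogate omits a row. Relaxation at most doubles the displacement, and averaging preserves the bound. So each iteration increases $t$ by less than $6(n-1)/D$. The mean of the residuals is $1-t$, so $t\ge1/2$ is required. This proves the bound in these cases.

In case (c), only one row is violated at $0$. A step on a single row with $\lambda\ge1$ satisfies that row. By induction, at most one of the two rows is ever violated, and case (a) applies. Q.E.D.

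**Remark 6.3.** For $n=2$ and $D\ge2$, a step on the first row with $\lambda=(1+D^{-2})/2$ makes both residuals equal to $1-D^{-2}$. A second step, with equal weights and $\lambda=1$, solves the system. So one under-relaxed step reduces the count from at least $D/12$ to two.

## 7. THE NUMBER OF ROUNDS IS QUADRATIC

**THEOREM 7.1.** *For every $n\ge6$ there are a consistent system in $\mathbb R^n$ and a starting point for which Algorithm 2 takes at least $\frac n2\lfloor n/6\rfloor$ rounds.*

PROOF: Put $q=\lfloor n/6\rfloor$, $p=n-3q\ge n/2$ and $\gamma=1/(3q)$. We construct the points $z^k$ first and the rows afterward. All asymptotic notation refers to $\delta\to0$ with $n$ fixed. Put $\varepsilon=\delta^{2q+1}$.

*The points.* There are $2q$ stages. Stage $s$ has a unit vector $f_s\in\mathbb R^{3q}$ and, if $s$ is odd, a second unit vector $v_s$. We require

$$\langle v_s,f_s\rangle=\gamma,\qquad \langle v_s,d\rangle=-\gamma,\qquad \langle f_s,d\rangle=\gamma^2$$

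for every vector $d$ of a stage later than $s$. The prescribed Gram matrix is strictly diagonally dominant. So such vectors exist, and they form a basis.

An odd stage consists of points $R_{s,p},\dots,R_{s,1},Q_s$, in this order. An even stage consists of one point $Q_s$. Listing the stages in order and adding the final point $0$ gives $z^0,\dots,z^N$, where $N=q(p+2)$.

Each point has a *main part* in $\mathbb R^{3q}$ and a *tag* $w\in\mathbb R^p$. The main part of $z^k-z^{k+1}$ is $\delta^sv_s$ if $z^k=R_{s,a}$, and $\delta^sf_s$ if $z^k=Q_s$. The tag of $R_{s,a}$ is $\varepsilon\delta^{3s/4}e_a$. All other tags are zero.

*Two families of rows.* The main parts of the $Q_s$, together with the vectors $\delta^sv_s$, form a basis of $\mathbb R^{3q}$. Let $\kappa_s$ and $\chi_s$ be the corresponding coordinates of the main part, with $\chi_s=0$ for even $s$. Both vanish at all points $z^k$ outside stage $s$. On stage $s$ we have $\kappa_s=1$, $\chi_s(Q_s)=0$ and $\chi_s(R_{s,a})=a$. Define

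$$\theta_s=\kappa_s-\chi_s,\qquad \psi_{t,a}=\delta^{-3t/4}\Big(\frac{w_a}{\varepsilon}-\sum_{s\ne t}\delta^{3s/4}\chi_s\Big)\quad(t\text{ odd}).$$

The function $\theta_s$ equals 1 at $Q_s$, equals $1-a$ at $R_{s,a}$, and vanishes at the other points.

The function $\psi_{t,a}$ equals 1 at $R_{t,a}$. At $R_{s,a'}$ with $s\ne t$, it lies in $[-p\,\delta^{3(s-t)/4},\,0]$. It vanishes at the remaining points.

*One further row for each round.* Let $z^k$ belong to stage $t$, and put

$$G(z)=\delta^{-2t}\langle z^k-z^{k+1},\,z-z^{k+1}\rangle.$$

The tags contribute $O(\delta^2)$ to the values of $G$ at our points. For small $\delta$, the prescribed inner products give the following.

- For $s<t$, the value at $R_{s,a}$ is $\delta^{s-t}(\gamma^2-a\gamma+O(\delta))$. The same formula with $a=0$ gives the value at $Q_s$.
- At the points of stage $t$ up to and including $z^k$, the value is positive and $O(1)$.
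- At the points after $z^{k+1}$, the value is at most $-\gamma^2\delta/2$. For a move along $v_t$, it is at most $-\gamma+O(\delta)$. For a move along $f_t$, every later move contributes negatively, and the first contributes $-\gamma^2\delta$.

Define

$$\varphi_k=G-\sum_{s<t}G(Q_s)\,\theta_s-\sum_aG(R_{t,a})\,\psi_{t,a}, \tag{7.1}$$

where the last sum is over the points $R_{t,a}$ that precede $z^k$. All the coefficients $G(\cdot)$ in (7.1) are positive.

We claim that, among our points, $\varphi_k$ is positive exactly at $z^k$. First, $\varphi_k(z^k)=G(z^k)>0$. Next, $\varphi_k$ vanishes at $z^{k+1}$, at each $Q_s$ with $s<t$, and at the points of stage $t$ before $z^k$. At $R_{s,a}$ with $s<t$, its value is

$$\delta^{s-t}\big(a\gamma^2-a\gamma+o(1)\big)<0.$$

At points after $z^{k+1}$, the $\theta_s$ in (7.1) vanish, and the $\psi_{t,a}$ can be nonzero only in stages $s\ge t+2$. The value there is therefore at most $-\gamma^2\delta/2+O(\delta^{3/2})<0$. This proves the claim.

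*The run.* Take the system of all inequalities $\theta_s\le0$, $\psi_{t,a}\le0$ and $\varphi_k\le0$. Each row is violated by exactly one of our points, and none is violated by $z^N$.

Let $M_k$ be the set of rows violated by one of $z^0,\dots,z^k$. Then $z^{k+1}\in K(M_k)$. By (7.1), $G$ is a nonnegative combination of rows in $M_k$, so $K(M_k)\subset\{G\le0\}$. Since $z^{k+1}$ is the projection of $z^k$ onto $\{G\le0\}$, it is also the projection onto $K(M_k)$.

Algorithm 2 therefore generates $z^0,\dots,z^N$, and $N\ge pq$. Q.E.D.

## 8. WHAT REMAINS OPEN

The best worst-case number of steps for an online rule lies between $n$ and $47n^3$. Theorem 7.1 shows that our count of rounds is sharp, but it does not apply to other online rules.

We have not shown that a fixed $\lambda<1$ permits polynomially many steps on the original system. Nor have we obtained a polynomial bound for a rule whose weights are as cheap to compute as those recommended in [17].

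## APPENDIX

PROOF OF LEMMA 4.2: We show that the differences $d_j=y_j-y_{j+1}$ are nearly orthogonal on average. Assume $J\ge1$, and translate so that $y_J=0$. Put $\rho_j=\|y_j\|$ and, for $j<J$, put $g_j=y_j/\rho_j$. Taking $i=J$ in (4.1) gives

$$\rho_0\ge\dots\ge\rho_{J-1}>0.$$

For $i<j\le J$, define

$$E_{ij}=\|y_i-y_j\|^2-\rho_i^2=\rho_j^2-2\langle y_i,y_j\rangle.$$

By (4.1), $E_{ij}$ is nonincreasing in $j$. Also $E_{iJ}=0$. Hence $E_{ij}\ge0$, and it follows that

$$\|d_i\|\ge\rho_i\quad(i<J),\qquad \langle g_i,g_j\rangle\le\frac{\rho_j}{2\rho_i}\quad(i<j<J). \tag{A.1}$$

**Step 1: A Bessel inequality.** Set $\rho_{-1}=\infty$ and $\omega_j=1-\rho_j^2/\rho_{j-1}^2$ for $0\le j<J$. We claim that

$$\sum_j\omega_j\langle z,g_j\rangle^2\le6\|z\|^2\qquad\text{for all }z\in\mathbb R^n. \tag{A.2}$$

Since $\omega_l\le2(1-\rho_l/\rho_{l-1})$, we have

$$\frac{\omega_l\rho_l}2\le\rho_{l-1}-\rho_l,\qquad \frac{\omega_l}{2\rho_l}\le\frac1{\rho_l}-\frac1{\rho_{l-1}}.$$

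Fix $j$, and consider $\sum_l\omega_l\langle g_j,g_l\rangle_+$. By (A.1) and the two inequalities above, the terms with $l>j$ and those with $l<j$ are each bounded by a telescoping sum of at most 1. The term $l=j$ is at most 1. Thus

$$\sum_l\omega_l\langle g_j,g_l\rangle_+\le3. \tag{A.3}$$

Let $B$ be the Gram matrix of the vectors $\sqrt{\omega_j}\,g_j$. Write $B=B^+-B^-$, where $B^+$ and $B^-$ are its entrywise positive and negative parts. For a vector $v$, let $\bar v$ be its entrywise absolute value. Since $\bar v^TB\bar v\ge0$,

$$v^TBv\le\bar v^T(B^++B^-)\bar v\le2\,\bar v^TB^+\bar v.$$

Now use $2\sqrt{\omega_j\omega_l}\,\bar v_j\bar v_l\le\omega_lv_j^2+\omega_jv_l^2$ together with (A.3). This gives $v^TBv\le6\|v\|^2$. The matrices $B$ and $\sum_j\omega_jg_jg_j^T$ have the same nonzero eigenvalues, which proves (A.2).

**Step 2: The decrements of $E_{ij}$.** For $i<j<J$, put

$$\Delta_{ij}=E_{ij}-E_{i,j+1}\ge0,\qquad F_{ij}=\frac{E_{ij}}{\rho_i\rho_j}=\frac{\rho_j}{\rho_i}-2\langle g_i,g_j\rangle\in[0,3].$$

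Since $E_{i,j+1}\ge0$, we have $\Delta_{ij}^2\le E_{ij}^2-E_{i,j+1}^2$. For $i\le J-2$, summation by parts gives

$$\sum_{j=i+1}^{J-1}\frac{\Delta_{ij}^2}{\rho_i^2\rho_j^2}\le F_{i,i+1}^2+\sum_{j=i+2}^{J-1}\omega_jF_{ij}^2.$$

Moreover $\omega_j\rho_j^2\le\rho_{j-1}^2-\rho_j^2$, so $\sum_{j>i}\omega_j\rho_j^2/\rho_i^2\le1$. Combining this with (A.2) for $z=g_i$, by the triangle inequality in the $\omega$-weighted norm, we obtain

$$\sum_{j=i+1}^{J-1}\frac{\Delta_{ij}^2}{\rho_i^2\rho_j^2}\le9+(1+2\sqrt6)^2<44. \tag{A.4}$$

**Step 3: The rank bound.** Note that $\Delta_{ij}=\rho_j^2-\rho_{j+1}^2-2\langle y_i,d_j\rangle$. For $i+2\le j<J$, it follows that

$$2\langle d_i,d_j\rangle=\Delta_{i+1,j}-\Delta_{ij}.$$

Both decrements are nonnegative, so $4\langle d_i,d_j\rangle^2\le\Delta_{ij}^2+\Delta_{i+1,j}^2$. Put $\hat d_j=d_j/\|d_j\|$. By (A.1) and $\rho_i\ge\rho_{i+1}$,

$$\langle\hat d_i,\hat d_j\rangle^2\le\frac14\left(\frac{\Delta_{ij}^2}{\rho_i^2\rho_j^2}+\frac{\Delta_{i+1,j}^2}{\rho_{i+1}^2\rho_j^2}\right).$$

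By (A.4), the sum over all pairs with $j\ge i+2$ is at most $22J$. Adding the symmetric pairs, the adjacent pairs and the diagonal gives

$$\sum_{i,j}\langle\hat d_i,\hat d_j\rangle^2\le44J+2J+J=47J.$$

The Gram matrix of the $\hat d_j$ has trace $J$ and rank at most $n$. The Cauchy–Schwarz inequality for its eigenvalues shows that the left side is at least $J^2/n$. Therefore $J\le47n$. Q.E.D.
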